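# The Minimax Regret of Locally Private Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the price of local differential privacy in the adaptive control of linear quadratic (LQ) systems. Consider $n$ states, $d$ inputs and $K$ users, each of whom runs one episode of length $H$ and sends an $\epsilon$-private report. For every $\epsilon>0$ and all $K$ above a polynomial threshold, the minimax regret is of order $nd\sqrt{HK/\min\{\epsilon,n\}}$, with no logarithmic gap. Strong privacy therefore costs a factor $\epsilon^{-1/2}$, rather than the factor $\epsilon^{-1}$ familiar from bandits and tabular reinforcement learning. The saving comes from letting each user's device decide in secret whether to explore. If the report must also be private with respect to the realized controls, the minimax regret becomes $nd\sqrt{HK/\min\{\epsilon^2,\epsilon,n\}}$. The lower bounds rest on a new information inequality for private mechanisms that interact with their data in closed loop.

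## I. Introduction

A personalized service built on reinforcement learning (RL) improves by experimenting on its users. A dosing controller, for example, learns the effect of a drug by varying the dose and recording how each patient responds. These responses are sensitive, and a user may be unwilling to reveal them even to the provider.

Differential privacy in RL has been studied under two trust models. Under *joint* differential privacy (JDP), a trusted agent sees all the data and protects the users from one another [2]. Chowdhury, Zhou and Shroff [1] gave the first such guarantee beyond tabular problems. Their algorithm for LQ systems is $(\epsilon,\delta)$-JDP and has regret $\tilde O(H^{3/2}n(n+d)\sqrt{K/\epsilon})$ for $\epsilon\le1$. Later work treats linear and general function approximation [3]–[5].

Under *local* differential privacy (LDP), the controller runs on the user's device and the agent receives only a randomized report. For bandits and tabular RL, the optimal regret then scales as $\sqrt K/\epsilon$ for small $\epsilon$ [6]–[8]. A general framework for locally private decision making appears in [9], and private LQ control with known dynamics is studied in [10]. We know of no earlier characterization of the regret for unknown LQ dynamics in the local model. This leads to the question: *How well can a continuous system be controlled when no user trusts the learner?*

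We answer this question for stable LQ systems with nondegenerate noise. Our contributions are as follows.

- We give a polynomial-time $\epsilon$-LDP algorithm, Secret-CE, whose regret has leading term $O(nd\sqrt{HK/\min\{\epsilon,n\}})$. This improves on the bound of [1] by a factor of at least $H$, with $\delta=0$ and no trusted agent.
- We prove a matching lower bound. It allows arbitrary reports, unbounded controls, and devices that learn within an episode. In particular, the non-private rate $d\sqrt{nHK}$, familiar from [11], is attainable exactly when $\epsilon$ is at least of order $n$.
- We also find the minimax regret under the stronger, trajectory-based definition of [7], [8]. For $\epsilon\le1$ it is larger by a factor $\epsilon^{-1/2}$, so the two definitions are separated.
- For fixed $n\ge2$, $d$ and $H$, we determine the regret for all $\epsilon\le1$ and $K\ge1/\epsilon$. It is of order $\sqrt{K/\epsilon}+\epsilon^{-2}\ln(1+\epsilon^2K)$.

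The algorithm starts from a simple observation. Randomized response [12] discards its input except with probability about $\epsilon$. In control, that input is produced by a costly experiment. A device that tosses its coin *first* can skip the experiment whenever the result would be discarded. Then $b$ reports give squared error $1/(\epsilon^2b)$ at cost $\epsilon b$, and minimizing $\epsilon b+K/(\epsilon^2b)$ gives $\sqrt{K/\epsilon}$. This is a form of amplification by subsampling [13], applied to exploration.

The same observation makes the lower bound delicate. The report need not be private given the trajectory, so the inequalities of [14], [15] do not apply to the channel from trajectory to report. We instead construct an artificial user who steers the device towards a given report. Privacy limits her success, and this bounds the information in the report by $\epsilon$ times the control energy spent.

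## II. Preliminaries

### A. Stochastic Linear Quadratic Control

An episode has $H\ge3$ steps. The state $x_h\in\mathbb R^n$ and control $u_h\in\mathbb R^d$ obey
$$x_{h+1}=Ax_h+Bu_h+w_h,$$
and step $h$ costs $x_h^\top Qx_h+u_h^\top Ru_h$. The matrices $Q,R$ are known and $\Theta=[A,B]$ is unknown. We add a subscript $k$ for the episode when needed. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Projections are in Frobenius norm.

**Assumption 1 (Regularity).** There are known constants $\rho\in(0,1)$, $\kappa\ge1$ and $\nu\in(0,1]$ such that:

(a) $\Theta\in\mathcal S:=\{[A,B]:\|A\|\le\rho,\ \|B\|\le1\}$.

(b) $\kappa^{-1}I\preceq Q,R\preceq\kappa I$.

(c) The initial states form an arbitrary fixed sequence with $\|x_{k,1}\|\le1$.

(d) Each noise vector $w$ is independent of all other randomness and satisfies $\mathbb Ee^{a^\top w}\le e^{\|a\|^2/2}$ for all $a$, and $\mathbb Eww^\top\succeq\nu I$. Each of its coordinates is either symmetric or bounded by $1$ in absolute value.

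Part (d) covers standard Gaussian noise. It also covers the bounded noise of [1] when that noise is nondegenerate, a condition that cannot be dropped (Remark 1). It implies $\mathbb Ew=0$ and $\mathbb E\|w\|^4\le16n^2$.

Throughout, $C$ and $c$ are positive constants that depend only on $(\rho,\kappa)$. The symbol $\Lambda$ denotes a polynomial in $n,d,1/\nu$ with such coefficients. All three may change from line to line.

The optimal control is $u_h=G_hx_h$, where $P_{H+1}=0$ and
$$\Psi_h=R+B^\top P_{h+1}B,\qquad G_h=-\Psi_h^{-1}B^\top P_{h+1}A,\qquad F_h=A+BG_h,$$
$$P_h=Q+G_h^\top RG_h+F_h^\top P_{h+1}F_h.\tag{1}$$
The formula for $G_h$ is equivalent to
$$RG_h+B^\top P_{h+1}F_h=0.\tag{2}$$
The regret $\mathcal R(K)$ is the expected cost of $K$ episodes minus the optimal expected cost. Completing the square gives the standard identity
$$\mathcal R(K)=\sum_{k=1}^K\sum_{h=1}^H\mathbb E\big[\delta_{k,h}^\top\Psi_h\delta_{k,h}\big],\qquad\delta_{k,h}:=u_{k,h}-G_hx_{k,h}.\tag{3}$$

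### B. Local Differential Privacy

As in [1], [2], a *user* $v$ is described by her responses. She consists of an initial state and, for each $h$, a measurable map from $(u_1,\dots,u_h)$ to $x_{h+1}$. Privacy must hold for all users, whether or not they follow the LQ model.

Each episode involves a new user. Using its own random seed and the earlier reports, the agent sends a *program* to her device. The program draws a fresh private seed and chooses each $u_h$ from this seed and $x_1,\dots,x_h$. It then returns a report $Y$, computed from the seed and $x_1,\dots,x_{H+1}$. Nothing else leaves the device.

**Definition 1 (LDP).** An algorithm is $\epsilon$-LDP if every program it sends satisfies, for all users $v,v'$ and measurable sets $\mathcal Y$,
$$\mathbb P_v[Y\in\mathcal Y]\le e^\epsilon\,\mathbb P_{v'}[Y\in\mathcal Y].$$

This is the usual definition [13], with the user as the data record. By post-processing, the agent's entire view and the controls of all other users are together $\epsilon$-differentially private in each user. Hence it implies $(\epsilon,0)$-JDP in the sense of [1]. Like JDP, it presumes that a user's own controls are not published.

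**Definition 2 (Trajectory LDP [7], [8]).** An algorithm is $\epsilon$-TLDP if every report is drawn from a kernel $\mathcal M(\cdot\mid\tau)$ applied to the trajectory $\tau=(x_1,u_1,\dots,u_H,x_{H+1})$, where $\mathcal M(\mathcal Y\mid\tau)\le e^\epsilon\mathcal M(\mathcal Y\mid\tau')$ for all $\tau,\tau',\mathcal Y$. The agent may choose the kernel adaptively.

TLDP implies LDP, and in addition it protects the device's own random choices of control. We treat both notions at once by writing
$$\bar\epsilon:=\begin{cases}\min\{\epsilon,n\}&\text{for LDP},\\ \min\{\epsilon^2,\epsilon,n\}&\text{for TLDP}.\end{cases}$$

## III. Certainty-Equivalent Control

Our algorithm acts as if its current estimate were correct, as in [11], [16]. We first bound the cost of doing so, and then describe how the estimate is obtained privately.

### A. Adaptive Control with a Cutoff

Fix an estimate $\hat\Theta\in\mathcal S$ and a number $s\ge1$. Put
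$$\hat G_h=G_h(\hat\Theta),\qquad Z=\|\hat\Theta-\Theta\|_F^2,\qquad U^2=n\sqrt s\,\ln(2nH).$$
The *nominal controller* plays $u_h=\hat G_hx_h$, except that it plays $0$ from the first step $h\ge3$ with $\|x_h\|>U$ onwards. This cutoff limits the damage from a destabilizing estimate. A *probe* is a unit vector added to $u_1$, chosen independently of the noise.

**Lemma 1 (Riccati estimates).** Let $\gamma=\kappa^2/(1-\rho^2)$. On $\mathcal S$, for $h\le H$:

(a) $\kappa^{-1}I\preceq P_h\preceq CI$ and $\|G_h\|\le\gamma$.

(b) $P_h$, $G_h$ and $F_h$ are $C$-Lipschitz functions of $\Theta$ in Frobenius norm.

(c) There is a constant $c_0>0$ such that, if $Z\le c_0$, the matrices $\hat F_h=A+B\hat G_h$ satisfy $\|\hat F_{t-1}\cdots\hat F_h\|\le C(1-c)^{t-h}$ for $h\le t\le H$.

**Lemma 2 (Regret of one episode).** The nominal controller, with a probe added with probability $q'$, has regret at most
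$$C\big(q'+HZ+HU^2(Z^3+s^{-3/2})\big).$$

**Proof.** For $h\ge3$ we have $\|u_h\|\le\gamma U$. The first two controls have $L^4$ norm at most $C\sqrt n\le CU$. Since $\|A\|\le\rho$, all states have $L^4$ norm at most $CU$. Thus each $\delta_h^\top\Psi_h\delta_h$ has $L^2$ norm at most $CU^2$. By (3), this proves the claim when $Z>c_0$.

Suppose $Z\le c_0$, and let $\bar x_h$ be the trajectory without the cutoff. By Lemma 1(c), $\bar x_h$ is a vector of norm at most $C$ plus a sub-Gaussian vector with variance proxy $C$. Hence $\mathbb E\bar x_h\bar x_h^\top\preceq CI$. By a union bound over coordinates and steps, the cutoff is triggered with probability at most
$$\min\{1,\,CnHe^{-cU^2/n}\}\le\min\{1,\,C(2nH)^{1-c\sqrt s}\}\le Cs^{-3}.$$
By Cauchy–Schwarz, this event contributes at most $CHU^2s^{-3/2}$ to (3). Outside it, $\delta_h=(\hat G_h-G_h)\bar x_h$, plus the probe when $h=1$. Finally, Lemma 1(b) gives $\mathbb E\|(\hat G_h-G_h)\bar x_h\|^2\le C\|\hat G_h-G_h\|_F^2\le CZ$. ∎

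**Proof (Lemma 1).** Equation (1) gives $P_h\succeq Q$. Comparison with the zero control gives $P_h\preceq\kappa I/(1-\rho^2)$. This proves (a).

Suppose some matrices $F_h'$ satisfy
$$F_h'^\top P_{h+1}F_h'\preceq P_h-I/(2\kappa).\tag{4}$$
The right side is at most $(1-c)P_h$. Iterating and using (a), their products decay as in (c). By (1), the matrices $F_h$ satisfy (4).

Now differentiate (1) along a segment in the convex set $\mathcal S$. The terms containing $\dot G_h$ cancel by (2), leaving
$$\dot P_h=F_h^\top\dot P_{h+1}F_h+E_h^\top P_{h+1}F_h+F_h^\top P_{h+1}E_h,\qquad E_h=\dot A+\dot BG_h.$$
Unrolling this recursion and using the decay of products gives $\|\dot P_h\|_F\le C\|\dot\Theta\|_F$. The formulas for $G_h$ and $F_h$ then give (b).

Finally, $\|\hat F_h-F_h\|\le C\sqrt Z$ by (b). Since $F_h$ satisfies (4) with slack $I/(2\kappa)$, the matrix $\hat F_h$ also satisfies (4) when $c_0$ is small enough. ∎

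### B. Private Control

We now define Secret-CE (Algorithm 1). Set
$$\lambda=\frac{\min\{\epsilon,1\}}4,\qquad m=\min\{n,\lceil\epsilon\rceil\},\qquad N=d\Big\lceil\frac nm\Big\rceil,\qquad\beta=\sqrt{\frac{HndN}{q\lambda^2}},$$
where $q=\lambda$ in the LDP version and $q=1$ in the TLDP version. Since $N\le\min\{nd,2nd/m\}$ and $m\lambda^2/q\ge\bar\epsilon/16$, we have
$$\beta\ge N,\qquad q\beta=\frac{HndN}{\lambda^2\beta}\le6nd\sqrt{H/\bar\epsilon}.\tag{5}$$
Also set
$$\Gamma=1+\gamma,\qquad M=\frac{13\Gamma^2n}{\sqrt\nu},\qquad\mu_B=\frac\lambda{10\Gamma},\qquad\mu_F=\frac{\lambda\nu}{12\Gamma n^2M^2}.$$
Split the entries of $B$ into $N$ blocks, each consisting of at most $m$ entries of one column. Let $\psi$ be the projection of $\mathbb R$ onto $[-1,1]$, and let $\Pi_r$ be the projection onto matrices of operator norm at most $r$.

Before its episode begins, every device privately draws $J\sim\mathrm{Bernoulli}(\lambda)$. To *report* a list of numbers in $[-1,1]$, it sends one random sign per number. If $J=1$, the signs are independent and have those numbers as their means. If $J=0$, they are independent and uniform.

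> **Algorithm 1: Secret-CE**
>
> Start with $\hat\Theta=0$. Run epochs of $T=1,2,4,\dots$ episodes as follows.
>
> 1. Set $s=1+\lambda^2T$, $b=\lfloor\min\{T/2,\beta\sqrt T\}/N\rfloor$, $\tilde B=0$ and $\tilde F=0$. All devices in the epoch run the nominal controller for $(\hat\Theta,s)$.
> 2. For each block, with column $j$, run episodes $t=1,\dots,b$:
>    - The agent draws a uniform sign $\xi$.
>    - The device adds the probe $\xi e_j$ **only if $J=1$**. In the TLDP version it always adds the probe.
>    - For each row $i$ of the block, it reports $\psi\big((\xi(x_2)_i-\tilde B_{ij})/(5\Gamma)\big)$.
>    - On receiving the signs $Y_i$, the agent sets $\tilde B_{ij}\leftarrow\psi\big(\tilde B_{ij}+2Y_i/(\mu_Bt)\big)$.
> 3. Run the remaining episodes $t=1,\dots,T-Nb$ without probes:
>    - The agent draws $(i,j)$ uniformly from $[n]^2$.
>    - The device reports $\psi\big((x_3-\tilde Fx_2)_i/(3\Gamma M)\big)\cdot\frac{(x_2)_j}M\,\mathbf 1\{\|x_2\|\le M\}$.
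>    - On receiving the sign $Y$, the agent sets $\tilde F\leftarrow\Pi_\Gamma\big(\tilde F+2Ye_ie_j^\top/(\mu_Ft)\big)$.
> 4. Set $\hat B=\Pi_1(\tilde B)$ and $\hat A=\Pi_\rho(\tilde F-\hat B\hat G_2)$, where $\hat G_2$ is the gain used in this epoch. Update $\hat\Theta=[\hat A,\hat B]$.

Step 2 estimates $B$, and step 3 estimates the closed-loop matrix $A+B\hat G_2$. Both are stochastic approximation schemes driven by randomized response, a combination also used for private quantiles [17].

**Lemma 3 (Estimation error).** The estimate used in the epoch of length $T$ satisfies
$$\|Z\|_{L^3}\le\frac{Cnd}{\sqrt{H\bar\epsilon T}}+\frac\Lambda s\qquad\text{and}\qquad\|Z\|_{L^3}\le\frac\Lambda{\sqrt s}.$$

The proof uses two elementary facts. The second is a moment generating function argument of the kind used in [18].

**Lemma 4.** (a) Let $\zeta$ be symmetric with $\mathbb E\zeta^2\le\sigma^2$, or centered with $|\zeta|\le\sigma$. If $L\ge|a|+2\sigma$, then $a\,\mathbb E\psi((a+\zeta)/L)\ge a^2/(2L)$.

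(b) Let $\Pi$ project onto a closed convex set containing $\theta$, and let $\theta_t=\Pi(\theta_{t-1}+2g_t/(\mu t))$. Suppose that $\|g_t\|\le1$ and $\mathbb E[\langle g_t,\theta-\theta_{t-1}\rangle\mid\text{past}]\ge\mu\|\theta-\theta_{t-1}\|^2$, in a Euclidean norm. Then $X_t=\|\theta_t-\theta\|^2$ satisfies $\|X_t\|_{L^3}\le11/(\mu^2t)$.

**Proof.** (a) In both cases $\mathbb E\psi(\zeta/L)=0$. Hence $\mathbb E\psi((a+\zeta)/L)=L^{-1}\int_0^a\mathbb P[|y+\zeta|\le L]\,dy$. The integrand is at least $3/4$ by Chebyshev's inequality.

(b) Put $a_t=\mu^2t/4$. Since projection is nonexpansive,
$$a_tX_t\le a_tX_{t-1}-\mu\langle g_t,\theta-\theta_{t-1}\rangle+1/t.$$
The inner product is at most $\sqrt{X_{t-1}}$ in absolute value. Hoeffding's lemma therefore gives
$$\mathbb Ee^{a_tX_t}\le e^{1/t}\,\mathbb Ee^{(a_t-\mu^2/2)X_{t-1}}=e^{1/t}\,\mathbb Ee^{a_{t-2}X_{t-1}}.$$
For $t\le2$ this is at most $e$. For $t\ge3$, induction and Jensen's inequality bound it by $e^{1/t+(t-2)/(t-1)}\le e$. Thus $\mathbb E(a_tX_t)^3\le6e$, which gives the claim. ∎

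**Proof (Lemma 3).** We always have $Z\le8n$, which settles $T=1$. Doubling $T$ changes the bounds only by constant factors. It therefore suffices to prove them for the estimate *produced* by an epoch of length $T$.

If $b=0$, then $T<2N$ by (5). So if $b=0$ or $\lambda^2T\le1$, then $s\le1+2N$ and $Z\le8n$ again suffices. From now on assume $b\ge1$ and $\lambda^2T\ge s/2$, and condition on the earlier epochs.

*Step 2.* When $J=1$, we have
$$\xi(x_2)_i=B_{ij}+\zeta,\qquad\zeta=\xi\big((A+B\hat G_1)x_1+w_1\big)_i.$$
The variable $\zeta$ is symmetric and $\mathbb E\zeta^2\le2\Gamma^2$. Also $|B_{ij}-\tilde B_{ij}|\le2$. Lemma 4(a) with $L=5\Gamma$ gives
$$\mathbb E[Y_i(B_{ij}-\tilde B_{ij})\mid\text{past}]\ge\mu_B(B_{ij}-\tilde B_{ij})^2.$$
Apply Lemma 4(b) to each entry and sum. By (5),
$$\big\|\,\|\tilde B-B\|_F^2\,\big\|_{L^3}\le\frac{Cnd}{\lambda^2b}\le\frac{CndN}{\lambda^2\beta\sqrt T}+\frac{CndN}{\lambda^2T}\le\frac{Cnd}{\sqrt{H\bar\epsilon T}}+\frac\Lambda s.$$

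*Step 3.* Let $F=A+B\hat G_2$, so that $\|F\|\le\Gamma$ and $x_3=Fx_2+w_2$. We have $\mathbb Ex_2x_2^\top\succeq\nu I$ and $\mathbb E\|x_2\|^4\le81\Gamma^4n^2$. Hence
$$\mathbb E\big[x_2x_2^\top\mathbf 1\{\|x_2\|\le M\}\big]\succeq\big(\nu-81\Gamma^4n^2/M^2\big)I\succeq\tfrac\nu2I.$$
Write $D=F-\tilde F$. When $\|x_2\|\le M$, we have $|(Dx_2)_i|\le2\Gamma M$. Applying Lemma 4(a) conditionally on $x_2$, with $\sigma=1$, yields
$$\mathbb E[YD_{ij}\mid\text{past}]=\frac\lambda{n^2M}\sum_{l=1}^n\mathbb E\Big[(Dx_2)_l\,\psi\Big(\frac{(Dx_2+w_2)_l}{3\Gamma M}\Big)\mathbf 1\{\|x_2\|\le M\}\,\Big|\,\text{past}\Big]\ge\mu_F\|D\|_F^2.$$
Step 3 has at least $T/2$ episodes, so Lemma 4(b) gives $\big\|\,\|\tilde F-F\|_F^2\,\big\|_{L^3}\le\Lambda/s$.

*Step 4.* We have $\|\hat B-B\|_F\le\|\tilde B-B\|_F$ and $\|\hat A-A\|_F\le\|\tilde F-F\|_F+\gamma\|\hat B-B\|_F$. This proves the first bound. The second follows because $\bar\epsilon T\ge\lambda^2T\ge s/2$. ∎

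## IV. Privacy and Regret Guarantees

We show that Secret-CE is private, bound its regret, and prove that the leading term of the bound cannot be improved.

### A. Privacy Guarantee

**Theorem 1 (Privacy).** For every $\epsilon>0$, the two versions of Secret-CE are $\epsilon$-LDP and $\epsilon$-TLDP, respectively.

**Proof.** Suppose the report has $m'\le m$ signs. The coin $J$ is drawn independently of the user. So, for every user, each value of the report has probability between $(1-\lambda)2^{-m'}$ and $(1-\lambda)2^{-m'}+\lambda$. The ratio of these bounds is at most $1+2^m\lambda/(1-\lambda)$.

For $\epsilon\le1$, this ratio is at most $1+2\epsilon/3\le e^\epsilon$. For $\epsilon>1$, it is at most $1+2^{\epsilon+1}/3\le e^\epsilon$. In the TLDP version $J$ is independent of the trajectory, so the same bounds hold given any trajectory. ∎

### B. Regret Guarantee

**Theorem 2 (Private regret).** Under Assumption 1, for all $\epsilon>0$ and $K\ge1$, Secret-CE satisfies
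$$\mathcal R(K)\le C\,nd\sqrt{\frac{HK}{\bar\epsilon}}+\Lambda H\ln H\cdot\frac{\ln(1+\lambda^2K)}{\lambda^2}.$$

The first term has no logarithmic factor and does not depend on $\nu$.

**Proof.** By Lemma 3, $\mathbb EZ^3\le\Lambda s^{-3/2}$. Also $U^2s^{-3/2}=n\ln(2nH)/s$. Episode $k$ lies in an epoch with $k/2<T\le k$. By Lemmas 2 and 3, its regret apart from the term $Cq'$ is at most
$$Cnd\sqrt{\frac H{\bar\epsilon k}}+\frac{\Lambda H\ln H}{1+\lambda^2k}.$$
Summing over $k\le K$ gives the stated bound.

It remains to count the probes. At most $4\beta\sqrt K$ of the first $K$ episodes belong to step 2, and each probes with probability $q$. By (5), they add at most $Cq\beta\sqrt K\le Cnd\sqrt{HK/\bar\epsilon}$. ∎

### C. Matching Lower Bound

**Theorem 3 (Lower bound).** Fix any $Q,R$ satisfying Assumption 1(b). Let the noise be $\mathcal N(0,I)$ and the initial states be zero. Every $\epsilon$-LDP or $\epsilon$-TLDP algorithm satisfies the following, with the corresponding $\bar\epsilon$.

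(a) If $\epsilon\in(0,\infty]$ and $K\ge(nd)^2/\bar\epsilon$, then $\sup_{\Theta\in\mathcal S}\mathcal R(K)\ge c\,nd\sqrt{HK/\bar\epsilon}$.

(b) If $n\ge2$ and $\epsilon\le1$, then $\sup_{\Theta\in\mathcal S}\mathcal R(K)\ge c\,\epsilon^{-2}\ln(1+\epsilon^2K)$ for all $K$.

Let $\mathcal R^*(K)$ be the minimax regret over the instances that satisfy Assumption 1.

**Corollary 1 (Minimax regret).** Under either privacy notion, for all $K$ above a threshold polynomial in $n,d,H,1/\nu$ and $1/\lambda$,
$$c\,nd\sqrt{HK/\bar\epsilon}\ \le\ \mathcal R^*(K)\ \le\ C\,nd\sqrt{HK/\bar\epsilon}.$$
Moreover, fix $n\ge2$, $d$, $H$ and $\nu$. Under LDP, uniformly over $\epsilon\le1$ and $K\ge1/\epsilon$,
$$\mathcal R^*(K)\asymp\sqrt{K/\epsilon}+\epsilon^{-2}\ln(1+\epsilon^2K).$$

**Proof.** Combine Theorems 2 and 3. The only case needing comment is $1/\epsilon\le K<(nd)^2/\epsilon$ in the second claim. There $\epsilon^2K\le(nd)^2$, so the bound in Theorem 3(b) is of order $K\ge\sqrt{K/\epsilon}$. ∎

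The main tool for Theorem 3 holds for arbitrary dynamics. Write $\mathcal H_h=(x_1,u_1,\dots,x_h,u_h)$. An *environment* consists of an initial state and kernels $\varphi_h(\cdot\mid\mathcal H_h)$ from which $x_{h+1}$ is drawn.

**Theorem 4 (Closed-loop information inequality).** Run an $\epsilon$-LDP program in any environment.

(a) Let $\mathcal A=\{Y\in\mathcal Y\}$ have positive probability, and let $\varphi_h^{\mathcal A}$ be the law of $x_{h+1}$ given $\mathcal H_h$ and $\mathcal A$. Then
$$\sum_{h=1}^H\mathbb E\big[\mathrm{KL}(\varphi_h^{\mathcal A}\,\|\,\varphi_h)\,\big|\,\mathcal A\big]\le\epsilon.$$

(b) Suppose $x_{h+1}=f_h(\mathcal H_h)+w_h$ with independent $w_h\sim\mathcal N(0,I)$, and suppose the energy $\mathcal E=\mathbb E\sum_h\|u_h\|^2$ is finite. Then $S=\sum_hw_hu_h^\top$ satisfies
$$\mathbb E\big\|\mathbb E[S\mid Y]\big\|_F^2\le3\bar\epsilon\,\mathcal E,$$
where $\bar\epsilon$ corresponds to the privacy notion that the program satisfies.

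The sum in (a) is a pointwise form of directed information, which [19] proposes as a privacy measure for control. In an LQ system, the left side of (b) is the trace of the Fisher information about $B$ in the report. Part (b) is thus a closed-loop counterpart of [15], [20]. It requires no tail condition on the controls.

**Proof.** (a) Every environment is a mixture of users, as one sees by fixing the random variables used to simulate its kernels. So the probabilities of $\mathcal A$ in any two environments are within a factor $e^\epsilon$ of each other.

By Bayes' rule, $\varphi_h^{\mathcal A}$ has density
$$\ell_h=\frac{\mathbb P[\mathcal A\mid\mathcal H_h,x_{h+1}]}{\mathbb P[\mathcal A\mid\mathcal H_h]}$$
with respect to $\varphi_h$. Here we take the denominator to be the $\varphi_h$-integral of the numerator, and we set $\ell_h=1$ where it vanishes.

The kernels $\varphi_h^{\mathcal A}$ use only the visible history, so they define a second environment. Run the same program in it. The joint law of the seed and the trajectory then has density $\prod_h\ell_h$ with respect to the original law. Privacy and Jensen's inequality give
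$$e^\epsilon\,\mathbb P[\mathcal A]\ \ge\ \mathbb E\Big[\mathbf 1_{\mathcal A}\prod_h\ell_h\Big]\ \ge\ \mathbb P[\mathcal A]\exp\Big(\sum_h\mathbb E[\ln\ell_h\mid\mathcal A]\Big).$$
The negative parts of the logarithms are integrable because $\ell\ln\ell\ge-1/e$. Given $\mathcal A$ and $\mathcal H_h$, the state $x_{h+1}$ has law $\varphi_h^{\mathcal A}$. Therefore $\mathbb E[\ln\ell_h\mid\mathcal A]$ is the $h$-th term in (a).

(b) Let $\bar w_h=\mathbb E[w_h\mid\mathcal H_h,\mathcal A]$. Any law with mean $a$ has divergence at least $\|a\|^2/2$ from $\mathcal N(0,I)$. Hence (a) gives $\sum_h\mathbb E[\|\bar w_h\|^2\mid\mathcal A]\le2\epsilon$. By Cauchy–Schwarz,
$$\big\|\mathbb E[S\mid\mathcal A]\big\|_F^2=\Big\|\sum_h\mathbb E[\bar w_hu_h^\top\mid\mathcal A]\Big\|_F^2\le2\epsilon\,\mathbb E\Big[\sum_h\|u_h\|^2\,\Big|\,\mathcal A\Big].$$
Average this over a finite partition of the report space. The supremum of the left side over such partitions is $\mathbb E\|\mathbb E[S\mid Y]\|_F^2$, which is therefore at most $2\epsilon\mathcal E$. It is also at most $\mathbb E\|S\|_F^2=n\mathcal E$.

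This leaves TLDP with $\epsilon\le1$, where we argue as in [15]. The matrix $S$ is a function of $\tau$ with mean zero, so
$$\mathbb E[S\mid\mathcal A]=\mathbb E\Big[S\Big(\frac{\mathbb P[\mathcal A\mid\tau]}{\mathbb P[\mathcal A]}-1\Big)\Big].\tag{6}$$
The factor in parentheses is at most $e^\epsilon-1$ in absolute value. If $\|V\|_F=1$, then $\mathbb E\langle V,S\rangle^2=\sum_h\mathbb E\|Vu_h\|^2\le\mathcal E$. Thus $\|\mathbb E[S\mid\mathcal A]\|_F^2\le(e^\epsilon-1)^2\mathcal E\le3\epsilon^2\mathcal E$, and we average over partitions as before. ∎

We next turn information into regret. We use the van Trees argument [21], which was applied to non-private LQ control in [22]. The noise and initial states are as in Theorem 3.

Let $\theta\in[-\Delta,\Delta]^p$ list $p$ entries of $\Theta$, with the other entries fixed. Suppose that throughout this cube $\Theta\in\mathcal S$ and
$$\|G_h(\theta)-G_h(\theta')\|_F\ge c\|\theta-\theta'\|\qquad(2\le h\le H-1).\tag{7}$$
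Draw $\theta$ from the density $\varpi(\theta)=\prod_i\Delta^{-1}\cos^2(\pi\theta_i/2\Delta)$, for which $\mathbb E\|\nabla\ln\varpi\|^2=\pi^2p/\Delta^2$. Expectations below include this draw.

Let $S_k\in\mathbb R^p$ list the corresponding entries of $\sum_hw_{k,h}[x_{k,h}^\top,u_{k,h}^\top]$. Let $\mathcal T_k$ consist of the agent's seed and the first $k$ reports. Put $\bar S_k=\mathbb E[S_k\mid\theta,\mathcal T_k]$.

**Lemma 5 (Regret and information).** If the average regret under $\varpi$ is finite, then the average regret of episode $k$ is at least
$$\frac{cHp^2}{\pi^2p/\Delta^2+\sum_{j<k}\mathbb E\|\bar S_j\|^2+2\,\mathbb E\|S_k\|^2}.$$

**Proof.** Finite regret makes all states, controls and vectors $S_j$ square integrable. Fix $h$ with $2\le h\le H-1$.

We first extract an estimator from the control $u_{k,h}$. Write $w_{k,h-1}=w'+w''$ with independent $\mathcal N(0,I/2)$ parts, and let $x'=x_{k,h}-w''$. Let $\mathcal D$ consist of $\mathcal T_{k-1}$, the seed of device $k$, the states $x_{k,1},\dots,x_{k,h-1}$, and $x'$. Then $u_{k,h}$ is a function of $(\mathcal D,w'')$, and $w''$ is independent of $(\theta,\mathcal D)$.

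Define $\check G=2\,\mathbb E[u_{k,h}w''^\top\mid\mathcal D]$. Bessel's inequality for the orthonormal coordinates of $\sqrt2\,w''$ gives
$$\mathbb E\big[\|\delta_{k,h}\|^2\mid\theta,\mathcal D\big]\ge\tfrac12\|\check G-G_h(\theta)\|_F^2.$$
Let $\hat\theta(\mathcal D)$ be a measurable minimizer of $\|\check G-G_h(\cdot)\|_F$ over the cube. By (7) and the triangle inequality,
$$\mathbb E\|\hat\theta-\theta\|^2\le C\,\mathbb E\|\delta_{k,h}\|^2.\tag{8}$$

We now bound the error of $\hat\theta$ from below. Given all seeds, consider the joint density of $\theta$, the noninitial states preceding $x_{k,h}$, and $x'$. It equals $\varpi(\theta)$ times a product of Gaussian densities. Its logarithmic gradient in $\theta$ is
$$\nabla\ln\varpi(\theta)+\sum_{j<k}S_j+S',$$
where $S'$ consists of the first $h-1$ terms of $S_k$, with $w_{k,h-1}$ replaced by $2w'$. In particular, $\mathbb E\|S'\|^2\le2\,\mathbb E\|S_k\|^2$.

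Since $\varpi$ vanishes on the boundary of the cube, integration by parts in $\theta$ yields
$$p=\mathbb E\Big\langle\hat\theta-\theta,\ \nabla\ln\varpi(\theta)+\sum_{j<k}S_j+S'\Big\rangle.$$
For $j<k$, the pair $(\theta,\mathcal D)$ is generated from $(\theta,\mathcal T_j)$ and fresh randomness. We may therefore replace each $S_j$ by $\bar S_j$. The resulting summands are orthogonal, because $\mathbb E[\bar S_j\mid\theta,\mathcal T_{j-1}]=0$ and $\mathbb E[S'\mid\theta,\mathcal T_{k-1}]=0$.

By Cauchy–Schwarz, $\mathbb E\|\hat\theta-\theta\|^2$ is at least $p^2$ divided by the denominator in the lemma. Combine this with (8) and (3), and sum over the $H-2\ge H/3$ values of $h$. ∎

**Proof (Theorem 3).** (a) As in the scalar construction of [23], we take $B$ close to zero. Let $A=\rho I$ and let $\theta$ list all $p=nd$ entries of $B$.

We first verify (7). By (2), $RG_h=-B^\top W_h$ with $W_h=P_{h+1}F_h$. By Lemma 1, $W_h$ is $C$-Lipschitz, and for $h\le H-1$ its least singular value is at least $(\rho-\gamma\|B\|)/\kappa$. So for $\|B\|,\|B'\|\le r\le1$,
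$$\|R(G_h(B)-G_h(B'))\|_F\ge(\rho/\kappa-Cr)\|B-B'\|_F.$$
Fix a constant $r\le1$ with $Cr\le\rho/(2\kappa)$, and set $\Delta^2=r^2/\sqrt{KH\bar\epsilon}$. The assumption on $K$ gives $\|B\|_F^2\le nd\Delta^2\le r^2$ on the cube, so (7) holds.

Put
$$\mathcal R_0=KHnd\Delta^2=r^2nd\sqrt{HK/\bar\epsilon}.$$
We may assume that the average regret is at most $\mathcal R_0$, since otherwise there is nothing to prove.

Next we bound the control energy. We have $u_h=G_hx_h+\delta_h$ and $x_{h+1}=F_hx_h+B\delta_h+w_h$. Split $x_h$ into the part driven by the noise and the part driven by the deviations $\delta_t$. Products of the $F_h$ decay geometrically. Hence the first part has covariance at most $CI$, and the squared norms of the second part sum to at most $C\sum_h\|\delta_h\|^2$. Since $\|G_h\|_F\le C\|B\|_F$, the energies $\mathcal E_k=\mathbb E\sum_h\|u_{k,h}\|^2$ satisfy
$$\sum_k\mathcal E_k\le CKHnd\Delta^2+C\sum_{k,h}\mathbb E\|\delta_{k,h}\|^2\le C\mathcal R_0.$$

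Apply Theorem 4(b) to each episode $j$, conditionally on $(\theta,\mathcal T_{j-1})$. This gives $\sum_j\mathbb E\|\bar S_j\|^2\le C\bar\epsilon\mathcal R_0$. Moreover, at least half of the episodes satisfy
$$\mathbb E\|S_k\|^2=n\mathcal E_k\le Cn\mathcal R_0/K\le C\bar\epsilon\mathcal R_0.$$
Finally, $\bar\epsilon\mathcal R_0=r^4nd/\Delta^2$. For each of these episodes the denominator in Lemma 5 is therefore at most $Cnd/\Delta^2$, and the regret is at least $cHnd\Delta^2$. The total is at least $c\mathcal R_0$.

(b) Take $p=1$, $\Delta=\rho$, $A=\theta e_1e_2^\top$ and $B=e_1e_1^\top\in\mathbb R^{n\times d}$. Since $Ae_1=0$, equation (1) gives $P_he_1=Qe_1$ for $h\le H$. Hence, for $h\le H-1$,
$$G_h=-\theta\,Q_{11}(R+Q_{11}e_1e_1^\top)^{-1}e_1e_2^\top,\tag{9}$$
and (7) holds.

The second state coordinate is pure noise. So $S_k=\sum_{h=2}^H(w_{k,h})_1(w_{k,h-1})_2$ is a function of the noise alone, and $\mathbb ES_k^2\le H$. Fixing $\theta$ and the noise of an episode fixes a user. Definition 1 therefore lets us apply the argument in (6) with the noise in place of $\tau$, which gives $\mathbb E\bar S_k^2\le3\epsilon^2H$.

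By Lemma 5, episode $k$ has average regret at least $c/(1+\epsilon^2(k-1))$. Summing over $k$ proves the claim. ∎

**Remark 1 (Nondegenerate noise is needed).** Take the system in (9) with $\theta=\pm\rho$ and no noise. Let $\epsilon\le1$ and $K\ge\epsilon^{-2}$. Start each user independently at $e_2$ with probability $\alpha=1/(8\epsilon\sqrt K)$, and at $0$ otherwise.

Users who start at $0$ respond identically under both signs, so the two user distributions are within total variation $\alpha$. By [14, Theorem 1], an $\epsilon$-LDP report then has KL divergence at most $4(e^\epsilon-1)^2\alpha^2$ between the two cases. The chain rule and Pinsker's inequality put the two transcripts within total variation $1/2$.

By (9), each user who starts at $e_2$ therefore incurs regret at least $c$ in her first step, on average over the sign. So some sign and some fixed sequence of initial states force regret $c\alpha K$, which is of order $\sqrt K/\epsilon$.

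## V. Conclusion

We have determined the minimax regret of locally private LQ control, up to constants, in the dimensions, the horizon, the number of users and the privacy level. Secret exploration reduces the price of strong privacy from $\epsilon^{-1}$ to $\epsilon^{-1/2}$, and Theorem 4 shows that no closed-loop mechanism can reduce it further.

Our bounds are in expectation, and the lower bounds use Gaussian noise and pure privacy. We have not optimized the dependence of the second term of Theorem 2 on $n$, $d$ and $H$, so the regime of few users with very long episodes remains open. Theorem 4 already covers nonlinear dynamics, and it would be interesting to know which nonlinear systems admit a matching algorithm.
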